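# On the Choice of Integrator for Geometrically Ergodic Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the geometric ergodicity of Hamiltonian Monte Carlo depends on the splitting integrator that generates its proposals, and find that it does. For potentials that grow regularly like $\|x\|^\beta$, the choice matters exactly when $4/3<\beta\le2$. The deciding quantity is an explicit function of the coefficients, whose sign is reversed when position and momentum updates are exchanged. No second-order integrator, leapfrog included, handles all non-convex tails in this range. We construct a fourth-order one that does, with the least possible number of gradient evaluations per step, which is four. For less regular potentials all splitting integrators can fail, but multiplying the force by a constant slightly below one repairs each of them. With a Lipschitz gradient and short trajectories, the modified chain is geometrically ergodic if and only if the target satisfies a Poincaré inequality.

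## 1. Introduction

This paper is about the part played by the numerical integrator in the convergence of Hamiltonian Monte Carlo (HMC) [7]. The method samples from a density $\pi(x)\propto e^{-U(x)}$ on $\mathbb R^d$. At each iteration it draws a Gaussian momentum $p$ and follows an approximation to the flow of $H(x,p)=U(x)+\|p\|^2/2$. The end point is accepted with probability $1\wedge e^{-\Delta}$, where $\Delta$ is the resulting change in $H$. Any reversible, volume-preserving approximation leaves $\pi$ invariant. The leapfrog scheme is the usual one, but many others have been designed, and the choice is normally treated as a matter of efficiency.

Livingstone, Betancourt, Byrne and Girolami [13] showed that leapfrog HMC for one-dimensional targets with tails $e^{-\alpha|x|^\beta}$ is geometrically ergodic precisely when $1\le\beta\le2$, with a small step-size needed at $\beta=2$. In their Section 7.2 they anticipate that the approach extends to other explicit symplectic integrators. Their proof for $1<\beta<2$, however, rests on a calculation showing that a leapfrog trajectory started in the tails *loses* energy of order $|x|^{3\beta-4}$. Neither reversibility nor symplecticity dictates this sign. We therefore ask: **which integrators make HMC geometrically ergodic, and can any of them do so where the leapfrog cannot?**

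We first consider potentials with regular tails, for which the answer is given by a few polynomials in the coefficients of the integrator. We then assume only a Lipschitz gradient, and show that a small modification of the force is needed and suffices.

### 1.1. Literature review

The general theorem of [13] assumes that proposals directed inwards are eventually accepted, a condition introduced for Langevin proposals in [19]. Durmus, Moulines and Saksman [8] verified it for the leapfrog under power-law bounds on the derivatives of $U$ and the curvature condition
$$\langle\nabla U,\nabla^2U\,\nabla U\rangle\ge c\|x\|^{3\beta-4}.$$
The positive half of our Theorem 2.1(iii), in the leapfrog case, is theirs. We show that this curvature condition is unnecessary for $\beta\le4/3$ and cannot be dropped above that value, unless the integrator is changed. Results for single-step methods under convexity assumptions in the tails are in [15] and, for the implicit midpoint rule, in [6].

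Lack of geometric ergodicity for superlinear gradients is proved in [13, Theorem 5.14] and its corrigendum under two further conditions that limit oscillation. See also [10]. We remove both conditions.

Splitting integrators for HMC have mostly been designed by studying the energy error at stationarity [3, 5]. The closest precursor of our question is [4, Section 6.3]. There Bou-Rabee and Sanz-Serna observe that the position Verlet integrator becomes stuck when started far from the mode of a Gaussian, and explain this by the sign of the energy error. We know of no earlier classification of integrators by geometric ergodicity.

Integrating one Hamiltonian while accepting with another goes back to [7]. Spectral gaps for Metropolis chains are obtained from isoperimetry in [1], and directly from a Poincaré inequality in [22]. Proposition 3.3 below is a qualitative transfer of the latter kind. The use of a topological surjectivity argument to minorise the HMC kernel is taken from [8].

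### 1.2. Notation

We write $\mu^G$ for the standard Gaussian measure, $\mu^L$ for Lebesgue measure and $B_r(x)$ for a closed ball. The letters $c$ and $C$ denote positive constants that may change between lines. A kernel $P$ is *geometrically ergodic* if $\|P^n(x,\cdot)-\pi\|_{TV}\le C(x)\lambda^n$ for some $\lambda<1$ and some $\pi$-a.e. finite $C(\cdot)$. We say that $\pi$ satisfies a *Poincaré inequality* if
$$\operatorname{Var}_\pi f\le C\int\|\nabla f\|^2\,d\pi$$
for all bounded Lipschitz $f$. By mollification it is enough to check smooth $f$.

Throughout, $U\in C^1(\mathbb R^d)$ and $e^{-U}$ is integrable. The step-size is $\varepsilon>0$, the number of steps is $L$, and $T=L\varepsilon$. At each iteration $L$ is drawn independently from a law $\mathfrak L$ on the positive integers, which may be a point mass.

## 2. Overview of main results

A *drift* of length $t$ maps $(x,p)$ to $(x+tp,p)$, and a *kick* maps it to $(x,p-t\nabla U(x))$. One step of a *splitting integrator* alternates drifts and kicks of lengths
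$$a_0\varepsilon,\ b_1\varepsilon,\ a_1\varepsilon,\ \dots,\ b_s\varepsilon,\ a_s\varepsilon .$$
The sequences $(a_i)$ and $(b_i)$ are real, palindromic and sum to one, and only $a_0=a_s$ may vanish. A step costs $s$ gradient evaluations, or $s-1$ if $a_0=0$. Put $c_i=a_0+\dots+a_{i-1}$ and $\bar c_i=b_1+\dots+b_i$, and define
$$\sigma=\frac12\Big(\sum_{i=1}^s b_ic_i^2-\sum_{i=1}^s a_i\bar c_i^{\,2}\Big).$$
Exchanging kicks and drifts gives the *mirror* integrator and changes the sign of $\sigma$. The leapfrog (kick, drift, kick) has $\sigma=1/8$. Its mirror, position Verlet, has $\sigma=-1/8$.

For $\beta>0$, let $\mathcal H(\beta)$ consist of those $U\in C^2(\mathbb R^d)$, smooth outside a ball, for which $U_r(y):=r^{-\beta}U(ry)$ converges as $r\to\infty$ to a positive function $U_\infty$. The convergence is required for all derivatives, locally uniformly on $\mathbb R^d\setminus\{0\}$. Examples are $(1+\|x\|^2)^{\beta/2}$ and the $C^2$ members of the exponential family of [13]. The limit is homogeneous of degree $\beta$ and need not be convex. On the unit sphere define
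$$\Gamma(y)=\langle\nabla U_\infty(y),\nabla^2U_\infty(y)\nabla U_\infty(y)\rangle .$$

**Theorem 2.1.** *Let $U\in\mathcal H(\beta)$, and take any splitting integrator, any $\varepsilon$ and any $\mathfrak L$.*

*(i) If $\beta<1$ or $\beta>2$, HMC is not geometrically ergodic.*

*(ii) If $1\le\beta\le4/3$, it is geometrically ergodic. For an integrator of order $2k$ this extends to $1\le\beta\le(2k+2)/(k+2)$.*

*(iii) If $4/3<\beta<2$, it is geometrically ergodic when $\min_y\sigma\Gamma(y)>0$, and is not when $\min_y\sigma\Gamma(y)<0$. The same holds for $\beta=2$ if $L$ is fixed and $\varepsilon$ is small enough.*

**Corollary 2.2.** *Let $4/3<\beta<2$. For all $\varepsilon$ and $\mathfrak L$, geometric ergodicity*

*(i) fails for every $U\in\mathcal H(\beta)$ if $\sigma<0$;*

*(ii) holds if $\sigma>0$ and $U_\infty$ is convex;*

*(iii) fails whenever $\sigma\ne0$, and so for the leapfrog, if $d=2$ and $U_\infty=r^\beta\exp(\frac15\cos10\vartheta)$ in polar coordinates.*

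For Gaussian tails we can treat large step-sizes as well. Let $D(\varepsilon)$ be the energy error of one step from $(x,p)=(1,0)$ when $U(x)=x^2/2$. It is a polynomial in $\varepsilon$.

**Theorem 2.3.** *Let $U\in C^2$ have bounded Hessian, and let $\nabla U(x)-\Omega x$ be bounded, where $\Omega$ is positive definite with eigenvalues $\omega_j^2$. For all $\varepsilon$ outside a countable set and every $\mathfrak L$, HMC is geometrically ergodic if and only if $D(\varepsilon\omega_j)<0$ for all $j$.*

Call an integrator *robust* if it gives a geometrically ergodic chain for every $d$, $\varepsilon$, $\mathfrak L$ and every $U\in\mathcal H(\beta)$ with $1\le\beta<2$. By Corollary 2.2 the leapfrog is not robust. With $w_i=\sum_{j<i}b_j(c_i-c_j)$, set
$$\rho=\sum_{i=1}^sb_ic_i^2-\frac13,\qquad \tau=\frac12\Big(\sum_{i=1}^sb_ic_iw_i^2-\frac1{24}\Big),$$
and let $-\kappa$ be the coefficient of $\varepsilon^6$ in $D(\varepsilon)$.

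**Theorem 2.4.** *(i) If $\sigma=\rho=\tau=0$ and $\kappa>0$, the integrator is robust. It also gives geometric ergodicity for each $U\in\mathcal H(2)$ when $L$ is fixed and $\varepsilon$ is small enough.*

*(ii) Every robust integrator has $\sigma=\rho=\tau=0$ and $\kappa\ge0$. In particular its order is at least four.*

*(iii) There is a robust integrator with four gradient evaluations per step, and none with fewer.*

Some regularity of the tails is essential here. Proposition 6.1 exhibits a single smooth target on which every splitting integrator fails. To overcome this, define *damped HMC* by using the force $(1-\delta)\nabla U$ in every kick, while still accepting according to the true $H$. It leaves $\pi$ invariant and costs nothing extra.

**Theorem 2.5.** *For each splitting integrator there is a $K<\infty$ with the following property. Let $\nabla U$ be $M$-Lipschitz, let $L$ be fixed, and suppose that*
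$$KT^2M\le1,\qquad K\varepsilon TM\le\delta\le1/2. \tag{1}$$
*Then damped HMC accepts with probability at least $e^{-2\delta d}$ from every point. It is geometrically ergodic if and only if $\pi$ satisfies a Poincaré inequality. If $L$ is random, the Poincaré inequality is sufficient as soon as (1) holds for one $L$ in the support of $\mathfrak L$.*

In the setting of [13], where $L=1$ has positive probability, a damping of order $\varepsilon^2$ is therefore enough. No assumption on the direction of the gradient, on curvature or on inwards acceptance is required.

## 3. Preliminaries

In this section $P$ is any $\pi$-reversible kernel, and $\|P\|_0$ is its norm on the mean-zero functions in $L^2(\pi)$. We use two published results.

**Theorem 3.1.** *(i) [17, 20] If $P$ is geometrically ergodic, then $\|P\|_0<1$. The converse holds if $P$ is $\pi$-irreducible and aperiodic.*

*(ii) [2] If $U\in C^2$ and $\langle\nabla U(x),x\rangle\ge c\|x\|$ outside a ball, then $\pi$ satisfies a Poincaré inequality.*

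By Euler's identity, (ii) applies to $\mathcal H(\beta)$ for $\beta\ge1$. It also applies to the potentials of Theorem 2.3. Testing $\|P\|_0$ on centred indicator functions gives the usual conductance obstruction.

**Proposition 3.2.** *If there are sets $S_n$ with $0<\pi(S_n)\le1/2$ and $\pi(S_n)^{-1}\int_{S_n}P(x,S_n^c)\,\pi(dx)\to0$, then $P$ is not geometrically ergodic.*

All our positive results come from the next statement.

**Proposition 3.3.** *Let $\pi$ satisfy a Poincaré inequality. Suppose there are a Lipschitz map $m:\mathbb R^d\to\mathbb R^d$ and a $c>0$ such that*
$$P(x,A)\ge c\,\mu^L\big(A\cap B_1(m(x))\big)\quad\text{for all }x\text{ and }A. \tag{2}$$
*Then $P$ is geometrically ergodic.*

*Proof.* Fix a smooth probability density $\phi$ supported in $B_1(0)$. For bounded $f$ put
$$\tilde f(x)=\int f(y)\phi(y-m(x))\,dy,\qquad V_f=Pf^2-(Pf)^2 .$$
The function $\tilde f$ is bounded and Lipschitz. Since $\int\phi=1$ and $\int\nabla\phi=0$, we may subtract the constant $Pf(x)$ from $f$ under the integral. Cauchy–Schwarz and (2) then give, for a.e. $x$,
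$$|\tilde f(x)-Pf(x)|^2+\|\nabla\tilde f(x)\|^2\le C\int_{B_1(m(x))}(f(y)-Pf(x))^2\,dy\le CV_f(x).$$
Applying the Poincaré inequality to $\tilde f$,
$$\operatorname{Var}_\pi Pf\le2\|Pf-\tilde f\|_{L^2(\pi)}^2+2\operatorname{Var}_\pi\tilde f\le C\int V_f\,d\pi=C(\operatorname{Var}_\pi f-\operatorname{Var}_\pi Pf).$$
Hence $\|P\|_0^2\le C/(1+C)<1$.

The uniform law $\nu_x$ on $B_1(m(x))$ has bounded density with respect to $\pi$, so $\nu_xP^n\to\pi$ in total variation. By (2), if $\pi(A)>0$ then $P^n(x,A)>0$ for all large $n$. Thus $P$ is $\pi$-irreducible and aperiodic, and Theorem 3.1(i) applies. ∎

## 4. Hamiltonian Monte Carlo with splitting integrators

Splitting integrators are reversible and preserve volume, so the HMC kernel is $\pi$-reversible, with or without damping [4]. An integrator has *order* $2k$ if its one-step error is $O(\varepsilon^{2k+1})$ for smooth potentials. Every splitting integrator has order at least two. The order is at least four exactly when $\sum b_ic_i^2=\sum a_i\bar c_i^{\,2}=1/3$, that is, when $\sigma=\rho=0$ [11].

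### 4.1. The marginal chain

Extend the coefficients to $1\le i\le sL$ by $b_{i+s}=b_i$ and $c_{i+s}=c_i+1$, and define $w_i$ by the same formula as before. By symmetry,
$$\sum_{i\le sL} b_i=L,\qquad \sum_{i\le sL} b_ic_i=\sum_{i\le sL} b_i(L-c_i)=L^2/2 .$$
Write $\theta=1-\delta$, so that $\theta=1$ for ordinary HMC. The positions $X_i$ at which the kicks occur, and the end point $(x_T,p_T)$, satisfy
$$
\begin{aligned}
X_i&=x+c_i\varepsilon p-\theta\varepsilon^2\sum_{j<i}b_j(c_i-c_j)\nabla U(X_j),\\
x_T&=x+Tp-\theta\varepsilon^2\sum_{j\le sL}b_j(L-c_j)\nabla U(X_j),\\
p_T&=p-\theta\varepsilon\sum_{j\le sL}b_j\nabla U(X_j).
\end{aligned}\tag{3}
$$
The energy error is $\Delta(x,p)=H(x_T,p_T)-H(x,p)$.

**Lemma 4.1.** *There are $K_0$ and $C$, depending only on the integrator, such that the following holds when $\nabla U$ is $M$-Lipschitz and $K_0T^2M\le1$. With $F=\theta\nabla U(x)$ and $Z=\|p\|+T\|F\|$,*
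$$\|x_T-x-Tp+\tfrac12T^2F\|\le CT^3MZ,\qquad\|p_T-p+TF\|\le CT^2MZ. \tag{4}$$
*Moreover, the values of $x_T-x-Tp$ at $(x,p)$ and $(x',p')$ differ by at most $CT^2M(\|x-x'\|+T\|p-p'\|)$.*

*Proof.* In the first two lines of (3), the absolute values of the coefficients of the gradients sum to at most $CT^2$. In the third line they sum to at most $CT$. Also $|c_i|\varepsilon\le CT$. Hence
$$\max_i\|X_i-x\|\le CTZ+CT^2M\max_i\|X_i-x\|,$$
and so $\max_i\|X_i-x\|\le CTZ$ if $K_0$ is large. Replacing each $\theta\nabla U(X_j)$ by $F$ in (3) gives (4). The same argument gives $\max_i\|X_i-X_i'\|\le C(\|x-x'\|+T\|p-p'\|)$, and the last claim follows. ∎

We say that the proposal *covers* if there is an $R<\infty$ such that, for every $x$, the image of $B_R(0)$ under $p\mapsto x_T(x,p)$ contains $B_1(x_T(x,0))$.

**Lemma 4.2.** *The proposal covers in each of the following cases.*

*(i) $\nabla U$ is $M$-Lipschitz, and $T^2M$ is below a constant depending only on the integrator.*

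*(ii) $\theta=1$, and $\|\nabla U(x)-\nabla U(y)-\Omega(x-y)\|\le C(1+\|x-y\|)^\gamma$ for a matrix $\Omega$ and some $\gamma\in[0,1)$. In addition, the linear map $N:p\mapsto x_T(0,p)$, computed with $\Omega x$ in place of $\nabla U(x)$, is invertible.*

*(iii) $\theta=1$ and $U\in\mathcal H(\beta)$ with $1\le\beta<2$.*

*Proof.* In case (i) let $N=TI$. Put $\zeta_x(p)=x_T(x,p)-x_T(x,0)-Np$. In case (i), Lemma 4.1 gives $\|\zeta_x(p)\|\le T\|p\|/2$. In case (ii), induction on $i$ in (3) gives $\|\zeta_x(p)\|\le C(1+\|p\|)^\gamma$, uniformly in $x$.

In both cases there is an $R$ such that $p\mapsto N^{-1}(z-\zeta_x(p))$ maps $B_R(0)$ into itself for all $x$ and all $\|z\|\le1$. Brouwer's theorem gives a fixed point, at which $x_T(x,p)=x_T(x,0)+z$.

Case (iii) is case (ii) with $\Omega=0$, $N=TI$ and $\gamma=\beta-1$. If $\|x-y\|\le\|x\|/2$, integrate the bound $\|\nabla^2U(z)\|\le C(1+\|z\|)^{\beta-2}$ along the segment. Otherwise $\|x\|,\|y\|\le3\|x-y\|$, and we use $\|\nabla U(z)\|\le C(1+\|z\|)^{\beta-1}$. ∎

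**Proposition 4.3.** *(i) Let $\nabla U$ be Lipschitz and let $\pi$ satisfy a Poincaré inequality. Suppose that, for some $L$ in the support of $\mathfrak L$, the proposal covers and $\sup_x\sup_{\|p\|\le R}\Delta(x,p)<\infty$ for every $R$. Then HMC is geometrically ergodic.*

*(ii) Suppose there are points $x_n$ with $\Delta(x_n,p)\to+\infty$ for every $p$ and every $L$ in the support of $\mathfrak L$. Then HMC is not geometrically ergodic.*

*Proof.* (i) The map $(x,p)\mapsto x_T$ is Lipschitz. Put $m(x)=x_T(x,0)$ and let $A\subset B_1(m(x))$. The set $A'=\{p\in B_R(0):x_T(x,p)\in A\}$ is mapped onto $A$, so $\mu^L(A)\le C\mu^L(A')$. On $A'$ both the Gaussian density and $1\wedge e^{-\Delta}$ are bounded below, uniformly in $x$. This gives (2).

(ii) This is the rejection criterion of [18]. By dominated convergence, the mean acceptance probability is continuous in $x$ and tends to zero along $(x_n)$. Apply Proposition 3.2 to small balls around the $x_n$. ∎

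### 4.2. The harmonic oscillator

Write $[f]=\sum_{i=1}^sb_if_i$. Palindromy gives $[c]=\sum a_i\bar c_i=1/2$ and $w_{s+1-i}=\sum_{i<j\le s}b_j(c_j-c_i)$. Therefore
$$w_i-w_{s+1-i}=c_i-\tfrac12,\qquad [w]=\sum_ia_i\bar c_i(1-\bar c_i)=[c(1-c)]+2\sigma. \tag{5}$$

For $U=x^2/2$, one step is multiplication by a matrix $\begin{pmatrix}\mathsf A&\mathsf B\\ \mathsf C&\mathsf A\end{pmatrix}$ of determinant one. The diagonal entries agree by reversibility. Thus
$$2D=\mathsf A^2+\mathsf C^2-1=\mathsf C(\mathsf B+\mathsf C).$$
From (3),
$$\mathsf B=\varepsilon-[c(1-c)]\varepsilon^3+\mathsf b\,\varepsilon^5+O(\varepsilon^7),\qquad \mathsf C=-\varepsilon+[w]\varepsilon^3-\mathsf c\,\varepsilon^5+O(\varepsilon^7),$$
where
$$\mathsf b=\sum_{j<i\le s}b_ib_j(1-c_i)(c_i-c_j)c_j,\qquad \mathsf c=\sum_{i\le s}b_iw_iw_{s+1-i}. \tag{6}$$
By (5), $D=-\sigma\varepsilon^4-\kappa\varepsilon^6+O(\varepsilon^8)$, and $2\kappa=\mathsf b-\mathsf c$ when $\sigma=0$.

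By the Cayley–Hamilton theorem, the $L$th power of the matrix has off-diagonal entries $u_L\mathsf B$ and $u_L\mathsf C$. Here $u_L$ is an even polynomial in $\varepsilon$ with $u_L(0)=L$. The energy error of $L$ steps from $(1,0)$ is therefore
$$D_L=u_L^2D=-L^2\sigma\varepsilon^4-\kappa_L\varepsilon^6+O(\varepsilon^8),\qquad\text{with }\kappa_L=L^2\kappa\text{ if }\sigma=0. \tag{7}$$

## 5. Results for regular tails

### 5.1. The energy error

After rescaling, a trajectory started far in the tails is a short trajectory started almost from rest. The next lemma makes this precise.

**Lemma 5.1.** *Let $U\in\mathcal H(\beta)$, let the integrator have order $2k$, and fix $L$. Write $r=\|x\|$, $y=x/r$ and $h=\varepsilon r^{\beta/2-1}$. There are $r_0$, $h_0$ and $C$, not depending on $\varepsilon$, such that if $r\ge r_0$, $h\le h_0$ and $\|p\|\le r^{\beta/2}$, then*
$$|\Delta(x,0)|\le Cr^\beta h^{2k+2},\qquad|\Delta(x,p)-\Delta(x,0)|\le Cr^{\beta/2}h^{2k+1}\|p\|. \tag{8}$$
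*With $G=\nabla U_r(y)$ and $J=\nabla^2U_r(y)$ we also have, uniformly,*
$$r^{-\beta}\Delta(x,0)=-L^2\sigma h^4\langle G,JG\rangle+h^6\big(\tau_L\nabla^3U_r(y)[G,G,G]-\kappa_L\|JG\|^2\big)+O(h^8), \tag{9}$$
*where*
$$\tau_L=L^2\tau+\tfrac18(L^4-L^2)(2\sigma+\rho). \tag{10}$$

*Proof.* Substituting $x=ry$ and $p=r^{\beta/2}q$ turns the integrator for $U$ with step $\varepsilon$ into the integrator for $U_r$ with step $h$. Hence $\Delta(x,p)=r^\beta E(h,q)$, where $E$ is the energy error for $U_r$ from $(y,q)$.

For large $r$, $|h|\le h_0$ and $\|q\|\le1$, the trajectory stays in $B_{1/2}(y)$. The derivatives of $E$ in $(h,q)$, up to any fixed order, are therefore bounded uniformly in $r$ and $y$. By the definition of order, $E$ and its first $2k$ derivatives in $h$ vanish at $h=0$, for every $q$. Taylor's theorem gives $\|\nabla_qE\|\le C|h|^{2k+1}$. By (3), $E(h,0)$ is even in $h$, so $|E(h,0)|\le Ch^{2k+2}$. This proves (8).

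Now take $q=0$, and write $G_i=\nabla U_r(X_i)$ and $W=\nabla^3U_r(y)[G,G,\cdot\,]$. From (3),
$$G_i=G-h^2w_iJG+h^4\big(t_iJ^2G+\tfrac12w_i^2W\big)+O(h^6),\qquad t_i=\sum_{j<i}b_j(c_i-c_j)w_j,$$
and
$$E(h,0)=U_r\Big(y-h^2\sum_{i\le sL}b_i(L-c_i)G_i\Big)-U_r(y)+\frac{h^2}2\Big\|\sum_{i\le sL}b_iG_i\Big\|^2 .$$
On expanding, the $h^2$ terms cancel. The $h^4$ term is a multiple of $\langle G,JG\rangle$, and the $h^6$ term is a combination of $\|JG\|^2$ and $\langle W,G\rangle$. The three coefficients depend only on the integrator and on $L$. The first two can thus be read from (7), which is the case $G=J=1$, $W=0$. The third is
$$\tau_L=-\frac12\sum b_i(L-c_i)w_i^2-\frac{L^6}{48}+\frac L2\sum b_iw_i^2=\frac12\Big(\sum_{i\le sL}b_ic_iw_i^2-\frac{L^6}{24}\Big).$$

It remains to prove (10). For $i\le s$ put $\gamma_i=c_i-\frac12$ and $e_i=w_i-\frac12\gamma_i-\frac18$. Under $i\mapsto s+1-i$, the sequence $\gamma$ is odd and, by (5), the sequence $e$ is even. With $\nu=n+\frac12$,
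$$c_{i+ns}=\nu+\gamma_i,\qquad w_{i+ns}=\tfrac12n^2+nc_i+w_i=\tfrac12\nu^2+\nu\gamma_i+e_i .$$
Step $n$ therefore contributes
$$\tfrac14\nu^5+[e+2\gamma^2]\nu^3+[e^2+2\gamma^2e]\nu$$
to $\sum b_ic_iw_i^2$. Its share of $L^6/24$ is
$$\tfrac1{24}\big((n+1)^6-n^6\big)=\tfrac14\nu^5+\tfrac5{24}\nu^3+\tfrac1{64}\nu .$$
By (5), $[e+2\gamma^2]-\frac5{24}=2\sigma+\rho$. Summing over $0\le n<L$, we have $\sum\nu=L^2/2$ and $\sum\nu^3=L^4/4-L^2/8$. So $\tau_L$ equals $(2\sigma+\rho)L^4/8$ plus a multiple of $L^2$, and $\tau_1=\tau$ determines the multiple. ∎

Two consequences follow as $r\to\infty$, uniformly in $y$ and for bounded $p$. If $1<\beta<2$, then $h\to0$, and the second bound in (8) is $O(r^{2\beta-3})=o(r^{3\beta-4})$. Hence
$$\Delta(x,p)=-L^2\varepsilon^4r^{3\beta-4}\big(\sigma\Gamma(y)+o(1)\big). \tag{11}$$
For $d=1$ and $\sigma=1/8$ this is the expansion found in [13]. If $\sigma=0$ and $3/2<\beta<2$, then $r^{2\beta-3}=o(r^{4\beta-6})$, and
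$$\Delta(x,p)=\varepsilon^6r^{4\beta-6}\big(\tau_L\nabla^3U_\infty(y)[G,G,G]-L^2\kappa\|JG\|^2+o(1)\big). \tag{12}$$
In (12) and from now on, $G$ and $J$ are the gradient and Hessian of $U_\infty$ at $y$. Euler's identities give $\langle G,y\rangle=\beta U_\infty(y)>0$ and $Jy=(\beta-1)G$. For $\beta>1$ it follows that
$$\langle y,JG\rangle=(\beta-1)\|G\|^2>0,\quad\text{and so}\quad JG\ne0. \tag{13}$$

### 5.2. Geometric ergodicity

*Proof of Theorem 2.1(ii) and (iii).* For $1\le\beta\le2$ the gradient is Lipschitz and $\pi$ satisfies a Poincaré inequality. The proposal covers by Lemma 4.2, provided $\varepsilon$ is small when $\beta=2$. Since $\Delta$ is continuous, Proposition 4.3 reduces the question to the behaviour of $\Delta$ as $r\to\infty$ with $p$ bounded.

For $1\le\beta<2$, (8) gives
$$|\Delta(x,p)|\le Cr^{(k+2)\beta-2k-2}\big(1+r^{1-\beta}\|p\|\big).$$
This is bounded when $\beta\le(2k+2)/(k+2)$, which proves (ii).

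Let $4/3<\beta<2$. If $\min\sigma\Gamma>0$, then $\Delta\to-\infty$ by (11). If $\sigma\Gamma(y)<0$, then $\Delta(ry,p)\to+\infty$ for every $p$ and $L$. For $\beta=2$ we have $h=\varepsilon$, and Lemma 5.1 gives
$$r^{-2}\Delta(x,p)=-L^2\varepsilon^4\sigma\Gamma(y)+O(\varepsilon^6)+o(1).$$
The same conclusions follow for small $\varepsilon$. ∎

*Proof of Corollary 2.2.* (i) At a minimiser $y$ of $U_\infty$ on the sphere, $G$ is a positive multiple of $y$. So $\Gamma(y)>0$ by (13).

(ii) If $J$ is positive semi-definite and $JG\ne0$, then $\langle G,JG\rangle>0$.

(iii) For $U_\infty=r^\beta e^{\psi(\vartheta)}$, the identity $\Gamma=\frac12\langle\nabla U_\infty,\nabla\|\nabla U_\infty\|^2\rangle$ gives
$$e^{-3\psi}\Gamma=(\beta^2+\psi'^2)(\beta^2-\beta+\psi'^2)+\psi'^2\psi''.$$
Take $\psi=\frac15\cos10\vartheta$ and $10\vartheta=\pi/4$. The right-hand side is then at most $24-20\sqrt2<0$. Together with the proof of (i), this shows that $\Gamma$ takes both signs. ∎

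*Proof of Theorem 2.3.* The polynomial $2D=\mathsf A^2+\mathsf C^2-1$ is unbounded, because $\mathsf C$ is not constant. So each $D_L$ has finitely many zeros. Exclude the countably many $\varepsilon$ for which some $D_L(\varepsilon\omega_j)$ vanishes. By (7), $D_L(\varepsilon\omega_j)$ then has the sign of $D(\varepsilon\omega_j)$.

For bounded $p$, the trajectory from $(x,p)$ stays within a bounded distance of the trajectory from $(x,0)$ for the potential $\langle x,\Omega x\rangle/2$. This potential differs from $U$ by $O(1+\|x\|)$. In an eigenbasis of $\Omega$ we obtain
$$\Delta(x,p)=\sum_jD_L(\varepsilon\omega_j)\,\omega_j^2x_j^2+O(1+\|x\|).$$
If one coefficient is positive, Proposition 4.3(ii) applies along the corresponding axis.

If all are negative, then $\Delta$ is bounded above. Moreover $D_L<0$ forces the diagonal entries of the $L$-step matrix to have modulus below one. Its determinant is one, so its off-diagonal entries are non-zero. The map $N$ of Lemma 4.2(ii) is therefore invertible, and Proposition 4.3(i) applies. ∎

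### 5.3. Robust integrators

*Proof of Theorem 2.4.* (i) The order is at least four, so Theorem 2.1(ii) covers $1\le\beta\le3/2$. By (10), $\tau_L=0$ for all $L$. For $3/2<\beta<2$, (12) and (13) give $\Delta\to-\infty$. For $\beta=2$, Lemma 5.1 gives
$$r^{-2}\Delta(x,p)=-L^2\kappa\varepsilon^6\|JG\|^2+O(\varepsilon^8)+o(1),$$
so the same is true for small $\varepsilon$. Proposition 4.3(i) applies in both cases.

(ii) Corollary 2.2(iii) forces $\sigma=0$. Take $d=2$, $\beta=7/4$ and $U_\infty=r^\beta e^{\psi(\vartheta)}$, with $\psi$ smooth and periodic, $\psi(0)=\psi''(0)=0$ and $\psi'(0)=1$. At $y=(1,0)$, neither $G$ nor $J$ depends on $\psi'''(0)$. The quantity $\nabla^3U_\infty[G,G,G]$ equals $\psi'''(0)$ plus a constant.

If $\tau_L\ne0$, a suitable choice of $\psi'''(0)$ makes the bracket in (12) positive, and the chain with this $L$ is not geometrically ergodic. Hence $\tau_1=\tau_2=0$, and (10) gives $\tau=\rho=0$. The bracket is then positive if $\kappa<0$, so $\kappa\ge0$.

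(iii) *Existence.* We search in the family
$$a=\big(0,\ \tfrac12+g,\ -g,\ -g,\ \tfrac12+g,\ 0\big),\qquad b=(u,\ v,\ 1-2u-2v,\ v,\ u),$$
which was used in [16] to minimise error constants. For $g\in[0.06,0.07]$ put
$$z=g(1+2g),\qquad\frac1v=\sqrt{72z(1+6z)}-24z,\qquad u=\frac16-4vg^2. \tag{14}$$
The choice of $u$ gives $\sum b_ic_i^2=\frac14+\frac u2+2vg^2=\frac13$. It also gives
$$
\begin{aligned}
\sum a_i\bar c_i^{\,2}&=\tfrac14+(1+2g)\big(\tfrac12-u\big)^2-2g\big(\tfrac12-u-v\big)^2\\
&=\tfrac13+\tfrac1{36}v^2\big\{(v^{-1}+24z)^2-72z(1+6z)\big\}=\tfrac13 .
\end{aligned}
$$
So $\sigma=\rho=0$ on the whole interval. We have $c=(0,\frac12+g,\frac12,\frac12-g,1)$ and
$$w_1=0,\quad w_2=uc_2,\quad w_3=\tfrac u2-vg,\quad w_4=uc_2-g,\quad w_5=\tfrac12 .$$
Substituting at the end points gives the following values.

| $g$ | $u$ | $v$ | $\sum b_ic_iw_i^2$ |
|---|---|---|---|
| 0.06 | 0.152162 | 1.007234 | 0.04226 |
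| 0.07 | 0.147061 | 1.000308 | 0.04085 |

Since $1/24=0.041666\ldots$, continuity gives a $g$ in the interval at which $\tau=0$.

We show that $\kappa>0$ on the whole interval. There $0.0672\le z\le0.0798$, so
$$1-\frac1v=\frac{(1-12z)^2}{1+24z+\sqrt{72z(1+6z)}}\in[0,0.008].$$
It follows that $1\le v\le1.01$, $0.146\le u\le0.153$, $w_4\le0.026$ and $b_3<0$. From (6),
$$\mathsf b=vc_2\,g\big(v(1-2g)+2u-1\big),\qquad \mathsf c=2vw_2w_4+b_3w_3^2\le2vc_2uw_4 .$$
Therefore
$$2\kappa\ge vc_2\,(0.06\times0.152-2\times0.153\times0.026)>0,$$
and the integrator is robust by (i).

*Minimality.* An integrator with at most three evaluations per step has, possibly after mirroring, the form
$$a=(0,t,1-2t,t,0),\qquad b=\big(\tfrac12-v,\ v,\ v,\ \tfrac12-v\big),$$
where zero coefficients are now allowed. The fourth-order conditions are unchanged by mirroring and read $vt(1-t)=2tv^2=1/12$. They give $v=(1-t)/2$ and $t(1-t)^2=1/6$, whose only real root is $t=1.3512\ldots$ This is the Forest–Ruth scheme [9]. It has $\tau=-0.0351\ldots$, and its mirror has $\tau=-0.0380\ldots$ By (ii), neither is robust. ∎

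**Remark 5.2.** Numerically, the robust member of (14) has $g\approx0.06446$, $u\approx0.15000$ and $v\approx1.00294$. Negative coefficients cannot be avoided, since every splitting of order above two has one [21].

### 5.4. Necessary conditions for geometric ergodicity

#### 5.4.1. Light tails

The next result contains Theorem 2.1(i) for $\beta>2$. It shows that conditions (18) and (19) of [13, Theorem 5.14] can be deleted. The proof does not estimate the acceptance probability, since a move back from the tails is rarely even proposed.

**Theorem 5.3.** *If $\|\nabla U(x)\|/\|x\|\to\infty$ as $\|x\|\to\infty$, then HMC is not geometrically ergodic for any splitting integrator, any $\varepsilon$ and any $\mathfrak L$.*

*Proof.* Merge adjacent moves of the same type. The proposed position then results from an initial drift, possibly of length zero, followed by at least one pair consisting of a kick of length $t\ne0$ and a drift of length $t'\ne0$. Only finitely many pairs $(t,t')$ occur as $L$ varies. Let $\Lambda=2/\min|t'|$.

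Such a pair maps $(x,p)$ to
$$x'=x+t'p-tt'\nabla U(x),\qquad p'=(x'-x)/t' .$$
By hypothesis there is an $R_0$ such that $\|x\|\ge R_0$ and $\|p\|\le\Lambda\|x\|$ imply $\|x'\|\ge2\|x\|$. Then also $\|p'\|\le\Lambda\|x'\|$, so the implication can be iterated.

Let $R$ be large, $\|x\|\ge R$ and $\|p\|\le\sqrt R$. After the initial drift the position has norm at least $\|x\|/2$, and both conditions hold. So $\|x_T\|\ge\|x\|$. For $S=\{\|x\|\ge R\}$ we obtain
$$\sup_{x\in S}P(x,S^c)\le\mu^G(\|p\|>\sqrt R)\to0,$$
and Proposition 3.2 applies. ∎

#### 5.4.2. Heavy tails

*Proof of Theorem 2.1(i) for $\beta<1$.* The obstruction is the one identified in [12, 13]. The gradient is bounded, so (3) gives $\|x_T-x\|\le T\|p\|+CT^2$. Given $\eta>0$, there is thus an $\ell$ with $P(x,B_\ell(x))\ge1-\eta$ for all $x$.

Let $S_R=\{\|x\|>R\}$. Since $\pi$ has no exponential moment, $\pi(S_{R+\ell})\ge(1-\eta)\pi(S_R)$ for arbitrarily large $R$. For such $R$,
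$$\int_{S_R}P(x,S_R^c)\,\pi(dx)\le2\eta\,\pi(S_R).$$
Proposition 3.2 applies again. ∎

## 6. Results for a Lipschitz gradient

We first show that no choice of coefficients can make the inwards acceptance assumption of [13] redundant. The potential below satisfies their tail assumption **A2**, and by Theorem 3.1(ii) its target satisfies a Poincaré inequality.

**Proposition 6.1.** *For each $\beta\in(1,2)$ there is a smooth even $U$ on $\mathbb R$, with $U'(x)/x^{\beta-1}\to1$ and $U''(x)\to0$ as $x\to\infty$, for which HMC is not geometrically ergodic for any splitting integrator, any $\varepsilon$ and any fixed $L$.*

*Proof.* Let $(\eta_n,m_n)$ take each value in $\{-1,1\}\times\{0,1,2,\dots\}$ infinitely often. Let $\chi$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. Given points $x_n$, put $G_n=x_n^{\beta-1}$ and $t_n(x)=(x_n-x)/G_n$. For $x\ge1$ define
$$U'(x)=x^{\beta-1}+\sum_n\chi\big(t_n(x)/n\big)\big(G_n+\eta_nt_n(x)^{m_n}-x^{\beta-1}\big).$$
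For fixed $n$ and $x_n\to\infty$, the $n$th term is supported within $o(x_n)$ of $x_n$. It is uniformly $o(G_n)$, and its derivative is uniformly $o(1)$. If the $x_n$ increase fast enough, the supports are disjoint and $U$ has the stated asymptotics. Extend $U$ to a smooth even function.

Fix the integrator, $\varepsilon$, $L$ and $p$. Let $n\to\infty$ along a subsequence on which $(\eta_n,m_n)=(\eta,m)$. For $|t|\le n$ we have $U'(x_n-tG_n)=G_n+\eta t^m$. Induction in (3) gives
$$X_i=x_n-\varepsilon^2w_iG_n+O(1),\qquad U'(X_i)=G_n+\eta f_i,\qquad f_i\to(\varepsilon^2w_i)^m .$$
The end point is $x_n-t_*G_n$, where
$$t_*G_n=\tfrac12T^2G_n-Tp+\eta\varepsilon^2\sum b_i(L-c_i)f_i .$$
The changes in potential and kinetic energy are, respectively,
$$-t_*G_n^2-\eta G_n\int_0^{t_*}t^m\,dt\qquad\text{and}\qquad\tfrac12T^2G_n^2-TG_np+\eta L\varepsilon^2G_n\sum b_if_i+O(1).$$
Adding them and using $t_*\to T^2/2$,
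$$\frac{\Delta(x_n,p)}{G_n}\to\eta\,\varepsilon^{2m+2}\Big(\sum_{i\le sL}b_ic_iw_i^m-\int_0^{L^2/2}t^m\,dt\Big).$$
By the Weierstrass approximation theorem, a finitely supported signed measure cannot have all the moments of Lebesgue measure on an interval. So the bracket is non-zero for some $m$. Choose $\eta$ to be its sign and apply Proposition 4.3(ii). ∎

The obstruction is a quadrature error whose sign the target can choose. Damping adds a term of known sign that dominates it.

*Proof of Theorem 2.5.* Constants $C$ depend only on the integrator, and $K$ is taken large in comparison with them. We keep the notation $F$ and $Z$ of Lemma 4.1.

*Step 1: the energy error.* Let $H_\theta=\theta U+\|p\|^2/2$. Consider a single step from $(x,p)$, and put $Z_1=\|p\|+\varepsilon\|F\|$. By (4) with $L=1$ and the Lipschitz bound, $\theta U$ changes by
$$\varepsilon\langle F,p\rangle-\tfrac12\varepsilon^2\|F\|^2+O(\varepsilon^2MZ_1^2).$$
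The kinetic energy changes by the opposite amount, up to an error of the same order. So $H_\theta$ changes by at most $C\varepsilon^2MZ_1^2$.

Applying (4) to the first $n\le L$ steps shows that every intermediate state has momentum at most $CZ$ and lies within $CTZ$ of $x$. Its value of $Z_1$ is therefore at most $CZ$. Summing over the steps, the total change $\Delta_\theta$ in $H_\theta$ satisfies
$$|\Delta_\theta|\le C\varepsilon TMZ^2 .$$
By (4), $T\|F\|\le\|p\|+\|p_T\|+Z/2$, and so $Z\le4\|p\|+2\|p_T\|$. Under (1) it follows that
$$|\Delta_\theta|\le\tfrac\delta2\big(\|p\|^2+\|p_T\|^2\big).$$
Now $\theta H=H_\theta-\delta\|p\|^2/2$. Hence
$$\theta\Delta(x,p)=\Delta_\theta+\tfrac\delta2\big(\|p\|^2-\|p_T\|^2\big)\le\delta\|p\|^2 .$$
Thus $\Delta(x,p)\le2\delta\|p\|^2$ for all $x$ and $p$. Jensen's inequality gives the acceptance bound $e^{-2\delta d}$.

*Step 2: sufficiency.* The proposal covers by Lemma 4.2(i). Step 1 and Proposition 4.3(i) give geometric ergodicity, for fixed or random $L$.

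*Step 3: necessity.* Let $f$ be smooth, bounded and Lipschitz, and let
$$\mathcal E(f)=\frac12\iint(f(y)-f(x))^2\,\pi(dx)P(x,dy).$$
By reversibility we may restrict to moves that do not increase $U$, so
$$\mathcal E(f)\le\iint_{U(x_T)\le U(x)}(f(x_T)-f(x))^2\,\pi(dx)\,\mu^G(dp).$$
Put $\xi=x_T-x$ and $z_t=x+t\xi$. By Cauchy–Schwarz,
$$(f(x_T)-f(x))^2e^{-U(x)}\le I(x,p)\int_0^1\|\nabla f(z_t)\|^2e^{-U(z_t)}\,dt,$$
where
$$I(x,p)=\|\xi\|^2\int_0^1e^{U(z_t)-U(x)}\,dt .$$
We may assume that $T^2M\le1/18$, and that $CT^2M\le1/9$ in Lemma 4.1. There are two cases.

If $T\|F\|>8\|p\|$, then (4) gives $\|\xi+T^2F/2\|\le T^2\|F\|/4$. Hence $\|\xi\|\le T^2\|F\|$ and
$$U(z_t)-U(x)\le t\langle\nabla U(x),\xi\rangle+\tfrac12t^2M\|\xi\|^2\le-tT^2\|F\|^2/8 .$$
So $I\le8T^2$.

If $T\|F\|\le8\|p\|$, then $\|\xi\|\le6T\|p\|$. Since $U(x_T)\le U(x)$ and $\nabla U$ is $M$-Lipschitz,
$$U(z_t)-U(x)\le M\|\xi\|^2/8\le\|p\|^2/4 .$$
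So $I\le36T^2\|p\|^2e^{\|p\|^2/4}$.

In both cases $I$ is bounded by a $\mu^G$-integrable function of $p$ alone. For fixed $p$ and $t$, Lemma 4.1 shows that $x\mapsto z_t$ differs from the identity by a $\frac19$-Lipschitz map. It is therefore injective, with Jacobian at least $2^{-d}$. Changing variables gives
$$\mathcal E(f)\le C_dT^2\int\|\nabla f\|^2\,d\pi$$
for a constant $C_d$ depending on $d$. If the chain is geometrically ergodic, Theorem 3.1(i) gives $\operatorname{Var}_\pi f\le(1-\|P\|_0)^{-1}\mathcal E(f)$, and the Poincaré inequality follows. ∎

## 7. Discussion

### 7.1. Integrators in common use

Theorem 2.3 covers logistic regression with a Gaussian prior, with $\Omega$ the prior precision. The following statements hold outside the countable set of step-sizes excluded there.

The leapfrog has $D=-\varepsilon^4(1-\varepsilon^2/4)/8$, so it is geometrically ergodic exactly when $\varepsilon\max_j\omega_j<2$. Position Verlet has $D=\varepsilon^4/8$ and never is. Yet the two have the same mean energy error at stationarity on Gaussian targets [3].

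The two-stage scheme with drifts $(0,\frac12,\frac12,0)$ and kicks $(u,1-2u,u)$ has $8\sigma=6u-4u^2-1$. Within its stability interval, $D<0$ exactly when $u^2(1-2u)\varepsilon^2<8\sigma$. The minimum-error choice $u\approx0.19318$ of [14] is linearly stable up to $\varepsilon\max_j\omega_j\approx2.55$, but it loses geometric ergodicity at about $0.65$.

### 7.2. Limitations

We have not settled the borderline cases $\min\sigma\Gamma=0$ and $\kappa=0$ in general, since they involve further terms of (9). For non-quadratic $U_\infty$ with $\beta=2$ we treat only small step-sizes. The results are qualitative, and we make no claim that the integrator of Remark 5.2 is more efficient at stationarity than existing schemes.

### 7.3. Practitioner guidelines

The failures described here occur in the tails, so they are most likely to be seen during burn-in. When $\sigma\neq0$, the choice between an integrator and its mirror should go to the one with $\sigma>0$. For regular tails that may be non-convex, the integrator of Remark 5.2 has a guarantee that the leapfrog lacks. When little is known beyond a Lipschitz gradient, damping the force and occasionally taking a single small step gives geometric ergodicity for every target that satisfies a Poincaré inequality.
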